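\documentclass[12pt,a4paper]{amsproc}

\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\osc}{osc}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\edf{\mathbb{F}}
\def\hedf{\hat{\mathbb{F}}}
\def\PP{\mathcal{P}}
\def\tH{\tilde H}
\def\opn{o_p(n^{-1/2})}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Estimating an arbitrary error distribution]{Efficient estimation of an arbitrary error distribution in heteroskedastic nonparametric regression with missing data, and the optimal remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a heteroskedastic nonparametric regression with $m$ covariates and responses missing at random, we construct a residual-based empirical distribution function that is asymptotically efficient although the errors need not have a density. If the regression and scale functions have smoothness $s>m$, it reproduces the empirical distribution function of the standardized true errors, in a L\'evy distance, to within $n^{-3s/(4s+2m)}$ times a logarithmic factor. This holds for every error law with a finite fourth moment, and the exponent is the best possible.
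\end{abstract}

\maketitle

\noindent{\em keywords:} efficient estimator, empirical distribution function, heteroskedasticity, irregular errors, L\'evy distance, transfer principle

\section{Introduction}\label{Intro}

Residuals stand in for errors whenever one builds a prediction interval or checks a distributional model. The theory behind this substitution assumes a smooth error density, which is often the very property in doubt. Delays have a hard lower limit, where their density may jump or explode. A process that runs exactly to specification part of the time produces an atom. We show that, with a suitable fit, the substitution is justified whatever the shape of the error distribution, and we determine how accurate it can be.

The data are $n$ independent copies of $(X,\delta Y,\delta)$, where the indicator $\delta$ records whether the response was seen. Responses are missing at random (MAR), so that $P(\delta=1|X,Y)=\pi(X)$. The case $\pi\equiv1$ is called the full model.

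\begin{assumption}\label{AG}
The covariate has a density $g$ on $[0,1]^m$. The functions $g$, $1/g$ and $1/\pi$ are bounded.
\end{assumption}

The regression model is
\[
Y=r(X)+\sigma(X)e,
\]
where $e$ is independent of $X$ and has distribution function $F$. We take $\sigma$ positive and $\|r\|_s$, $\|\sigma\|_s$ finite. Here, with $d$ the largest integer below $s$, the H\"older norm $\|\cdot\|_s$ is the maximum of the supremum norms of the partial derivatives of order at most $d$ and the H\"older constants, for the exponent $s-d$ and the maximum norm on $[0,1]^m$, of those of order $d$. Our only condition on the errors is the following.

\begin{assumption}\label{AF}
$Ee=0$, $Ee^2=1$ and $Ee^4<\infty$.
\end{assumption}

Expansions of residual-based empirical distribution functions were obtained by Akritas and Van Keilegom (2001) for one covariate. For several covariates they are due to M\"uller, Schick and Wefelmeyer (2009) when $\sigma$ is constant and to Neumeyer and Van Keilegom (2010) when it is not. Chown and M\"uller (2013) treat missing responses with constant $\sigma$. The result closest to ours is Theorem 2 of Chown (2016). It shows that a complete case estimator built from local polynomial smoothers is asymptotically linear, uniformly in $t$, with the efficient influence function
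\begin{equation}\label{phi}
\phi(\delta,e,t)=\frac{\delta}{E\delta}\Big[\1[e\le t]-F(t)+f(t)\Big\{e+\frac t2(e^2-1)\Big\}\Big].
\end{equation}
That theorem requires $s>3m/2$, an error moment of order above $8s/(2s-m)$, and a density $f$ with finite Fisher information for location and scale. Irregular errors have been studied in narrower models. B\"ucher, Segers and Volgushev (2014) allow a discontinuous density in linear regression, by weakening the supremum distance. Drees, Neumeyer and Selk (2016) treat one covariate and one-sided errors whose distribution function behaves like a power at its endpoint.

We need $s>m$ and Assumption \ref{AF} only. The gain comes from the way $r$ and $\sigma$ are fitted, which we describe first for the full model. For $M\ge1$ let $\PP(s,M)$ be the set of quadruples $(g,r,\sigma,F)$ in which $g$ is a density,
\[
1/M\le g\le M,\qquad \|r\|_s\le M,\qquad \|\sigma\|_s\le M,\qquad \sigma\ge1/M,
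\]
and $F$ is any distribution function. Each quadruple defines a law of $(X,Y)$. A {\em band} over a dyadic cube $Q\subset[0,1]^m$ is a set
\[
B=\{(x,y):x\in Q,\ p_1(x)<y\le p_2(x)\},
\]
where $p_1$ and $p_2$ are polynomials of degree at most $d$, or are infinite. Let $P_n$ be the empirical measure of the sample and $\tau=n^{-1/2}\log n$. A quadruple with law $P'$ is {\em compatible} with the sample if
\begin{equation}\label{compat}
\big|\sqrt{P'(B)}-\sqrt{P_n(B)}\big|\le\tau\qquad\text{for all bands }B.
\end{equation}
We take the smallest integer $M$ for which $\PP(s,M)$ contains a compatible quadruple, and let $\hat r$ and $\hat\sigma$ be the regression and scale functions of any such quadruple. The choice will not matter. (A universally measurable one exists by von Neumann's selection theorem, since rational coefficients suffice in \eqref{compat}.) The residuals are $\hat e_j=\{Y_j-\hat r(X_j)\}/\hat\sigma(X_j)$. Our estimator $\hedf$ is their empirical distribution function after they have been standardized to sample mean zero and sample second moment one. If any step is impossible, $\hedf$ is defined arbitrarily.

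Matching the empirical measure on a small class of sets goes back to Yatracos (1985), and choosing the simplest fit that passes tests at all scales is the principle of Davies and Kovac (2001). For regression estimators that profit automatically from irregular errors, see Baraud, Birg\'e and Sart (2017).

The tolerance $\tau$ comes from the relative deviation inequality of Vapnik and Chervonenkis (Theorem 5.1 of Boucheron, Bousquet and Lugosi, 2005). For a class of sets of VC dimension $V$, the probability that $|P_n(B)-P(B)|>u\max\{P_n(B),P(B)\}^{1/2}$ for some member $B$ is at most $8(2n+1)^Ve^{-nu^2/4}$. Bands form a VC class, and so do intervals. Write $\edf$ for the empirical distribution function of the true errors, and identify distribution functions with measures. Then the event
\begin{equation}\label{Omega}
\Omega_n=\Big\{\text{the truth is compatible, and }\big|\sqrt{\edf(I)}-\sqrt{F(I)}\big|\le\tau\text{ for all intervals }I\Big\}
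\end{equation}
has probability tending to one, uniformly in all parameters. If the truth is in $\PP(s,M)$, then on $\Omega_n$ so is our fit.

We compare $\hedf$ with the {\em oracle} $\edf^*(t)=\edf(\bar e+\varsigma t)$, where $\bar e$ and $\varsigma$ are the sample mean and standard deviation of the true errors. Because $F$ may have atoms, some horizontal tolerance is needed. Let $L(F_1,F_2)$ be the L\'evy distance between $F_1\circ\sinh$ and $F_2\circ\sinh$, and put $\br t=1+|t|$. For small $w$, the bound $L(F_1,F_2)\le w$ is equivalent, up to an absolute constant factor in $w$, to
\begin{equation}\label{sandwich}
F_2(t-w\br t)-w\le F_1(t)\le F_2(t+w\br t)+w,\qquad t\in\R.
\end{equation}
Call $F$ {\em $M$-spread} if there are two intervals in $[-M,M]$, at least $1/M$ apart, each having probability at least $1/M$. Every distribution other than a point mass is $M$-spread for some $M$. Finally, set
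\[
\gamma_s=\frac{3s}{4s+2m},
\]
which exceeds $1/2$ exactly when $s>m$.

\begin{theorem}[{\sc oracle approximation for the full model}]\label{Tfull}
Let $s>m$ and $M\ge1$. There is a constant $A=A(s,m)$ such that the following holds with $R_n=n^{-\gamma_s}(\log n)^A$. Suppose the true quadruple is in $\PP(s,M)$ and $F$ is $M$-spread. Then, with probability tending to one uniformly in the true quadruple, every compatible fit in $\PP(s,M)$ has these properties.
\begin{enumerate}
\item[(i)] For some $\bar\alpha\in\R$ and $\bar\beta>0$, the empirical distribution function of the $\bar\alpha+\bar\beta\hat e_j$ is within $L$-distance $R_n$ of $\edf$.
\item[(ii)] If also $Ee=0$, $Ee^2=1$ and $Ee^4\le M$, then $L(\hedf,\edf^*)\le R_n$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{Appendix}, and its idea is as follows. At a given level $t$, the fitted curve $\hat r+t\hat\sigma$ misses a true curve by an amount that depends on $x$ and sweeps out an interval. Compatibility forces $F$ to be almost linear on that interval, because any marked feature of $F$ would be visible in every small cube and would pin the curve down. Where $F$ is linear, the fitting errors average out.

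To pass to the MAR model we use the transfer principle of Koul, M\"uller and Schick (2012). Let $\hedf_c$, $\edf_c$ and $\edf_c^*$ be the statistics above, computed from the $N=\sum_j\delta_j$ complete cases. This gives our main result.

\begin{theorem}[{\sc expansion for the MAR model}]\label{Tmar}
Let Assumptions \ref{AG} and \ref{AF} hold, and let $s>m$. Then
\[
L(\hedf_c,\edf^*_c)=O_p(R_n)=\opn.
\]
Moreover:
\begin{enumerate}
\item[(a)] At every $t$ where $F$ has a finite derivative $f(t)$, and hence at Lebesgue almost every $t$,
\begin{equation}\label{expansion}
\hedf_c(t)=F(t)+\frac1n\sum_{j=1}^n\phi(\delta_j,e_j,t)+\opn,
\end{equation}
and $\hedf_c(t)$ is efficient in the sense of H\'ajek and Le Cam.
\item[(b)] If $F$ has a continuous density with $tf(t)\to0$ as $|t|\to\infty$, then \eqref{expansion} holds uniformly in $t\in\R$.
\item[(c)] If $F$ has a density with $\sup_t\br tf(t)<\infty$, then $\sup_t|\hedf_c(t)-\edf_c^*(t)|=O_p(R_n)$.
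\end{enumerate}
\end{theorem}

\begin{proof}
Given the indicators, the complete cases are a sample of size $N$ from the full model with the same $r$, $\sigma$ and $F$, and with covariate density $g\pi/E\delta$. This density is bounded above and away from zero, and $N/n\to E\delta>0$. So Theorem \ref{Tfull} gives the first assertion.

Let bars denote complete case averages. By \eqref{sandwich} there is a constant $C$ such that, with probability tending to one, for all $t$,
\begin{equation}\label{sand2}
\edf_c(t^-)-CR_n\le\hedf_c(t)\le\edf_c(t^+)+CR_n,\qquad t^\pm=\bar e+\varsigma(t\pm CR_n\br t).
\end{equation}
Assumption \ref{AF} gives, uniformly in $t$,
\[
t^\pm-t=\bar e+\frac t2\big(\overline{e^2}-1\big)+\br t\,\opn=\br t\,O_p(n^{-1/2}).
\]
If $F$ is differentiable at $t$, then $F(t^\pm)=F(t)+f(t)(t^\pm-t)+\opn$. Equicontinuity of the uniform empirical process then gives $(\edf_c-F)(t^\pm)=(\edf_c-F)(t)+\opn$. Inserting both statements in \eqref{sand2} proves \eqref{expansion}. Efficiency is shown in Section \ref{Efficiency}.

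Under the condition in (b), $\br tf(t)$ is bounded and $\sup\{\br t|f(u)-f(t)|:|u-t|\le w\br t\}\to0$ as $w\to0$. Both statements are therefore uniform in $t$. Under the condition in (c), $\sup_tF([t^-,t^+])=O_p(R_n)$. By \eqref{Omega} the same is true with $\edf_c$ in place of $F$, and (c) follows from \eqref{sand2}.
\end{proof}

If the Fisher information for location and scale is finite, then $f$ is continuous and $tf(t)$ has an integrable derivative. Since $f$ is integrable, this forces $tf(t)\to0$. Part (b) thus gives the conclusion of Chown (2016), for our estimator, under weaker conditions on the smoothness, the moments and the density at once.

\begin{remark}
Theorem \ref{Tfull}(i) uses no moments. Suppose $F$ is identified by median zero and interquartile range one, and has a positive derivative at its three quartiles. By (i) and the representation of sample quantiles in Ghosh (1971), the sample quartiles of the $\bar\alpha+\bar\beta\hat e_j$ and of the $e_j$ differ by $\opn$. Standardizing the residuals by their quartiles therefore reproduces the corresponding oracle up to $\opn$ in $L$. This covers Cauchy errors, for example.
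\end{remark}

\begin{remark}
It is not necessary to know $s$. By a diagonal argument there is a sequence $M_n\to\infty$, depending only on $m$, such that Theorem \ref{Tfull} holds with $M=mM_n$ for every rational $s>m$. Use a compatible fit from $\PP(s',M_n)$, with $s'\in\{k/n:1\le k\le n^2\}$ as large as possible. On $\Omega_n$ we have $s'\ge s-1/n$ for large $n$. For $s''\le s'$ the fit belongs to $\PP(s'',mM_n)$ and remains compatible. This estimator therefore has remainder $o_p(n^{-\gamma})$ for every $\gamma<\gamma_s$.
\end{remark}

Section \ref{Efficiency} gives the efficiency bound. Section \ref{Lower} shows that the exponent $\gamma_s$ cannot be increased, that uniform root-$n$ estimation is impossible for $s<m$, and that $\pi$ cannot be allowed to vanish. We do not settle the case $s=m$ or the best logarithmic factor. We also offer no fast algorithm for \eqref{compat}, and so there is no numerical study.

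\section{Efficiency}\label{Efficiency}

The bound in Corollary 3 of Chown (2016) is derived from the location and scale scores, which need not exist here. We use submodels that exist for every $F$.

Let $\chi$ be bounded with $E\chi(e)=0$. For small $\theta$ let $U$ have law $(1+\theta\chi)\,dF$, with mean $\mu_\theta$ and standard deviation $\varsigma_\theta$, and let $Y=r(X)+\sigma(X)U$. This is again our model, with regression function $r+\mu_\theta\sigma$, scale function $\varsigma_\theta\sigma$ and error distribution function
\[
F_\theta(t)=\int\1[u\le\mu_\theta+\varsigma_\theta t]\{1+\theta\chi(u)\}\,F(du).
\]
The path is Hellinger differentiable with score $\delta\chi(e)$, and these scores form a linear space.

\begin{lemma}\label{Lgrad}
Let Assumption \ref{AF} hold and let $F$ be differentiable at $t$. Then $\phi(\delta,e,t)$ is the canonical gradient of $F(t)$ for these submodels.
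\end{lemma}

\begin{proof}
We have $\mu_\theta=\theta E[e\chi(e)]$ and $\varsigma_\theta=1+\theta E[(e^2-1)\chi(e)]/2+O(\theta^2)$. Since $F$ is differentiable, and so continuous, at $t$,
\[
F_\theta(t)-F(t)=f(t)\{\mu_\theta+(\varsigma_\theta-1)t\}+\theta E\big[\1[e\le t]\chi(e)\big]+o(\theta).
\]
As $\delta$ and $e$ are independent, the right-hand side is $\theta E[\phi(\delta,e,t)\,\delta\chi(e)]+o(\theta)$. Also, $\phi$ is $\delta$ times a centered, square integrable function of $e$, so it lies in the closure of the scores.
\end{proof}

By the convolution theorem, the limit law of any regular estimator of $F(t)$ is a convolution of $N(0,E\phi^2)$ with another law. An estimator satisfying \eqref{expansion} is regular along these paths and has limit $N(0,E\phi^2)$ (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). The same holds along perturbations of $g$ and $\pi$, because $E(\phi|X,\delta)=0$. The limit law of $\hedf_c(t)$ is also unchanged when $r$ and $\sigma$ vary arbitrarily with $n$ within the bounds of $\PP(s,M)$, since Theorem \ref{Tfull} is uniform and the oracle does not involve these functions. This completes the proof of Theorem \ref{Tmar}(a).

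\section{Lower bounds}\label{Lower}

Let $f_0$ be the standard normal density. Let $\mathcal Q_s$ consist of the full models with $X$ uniform, $\sigma\equiv1$, $\|r\|_s\le1$, and a smooth error density between $f_0/2$ and $2f_0$ that satisfies Assumption \ref{AF}. For $s>m$, Theorem \ref{Tfull} applies uniformly to $\mathcal Q_s$.

\begin{theorem}[{\sc optimality of the remainder}]\label{Tlow}
For every $s>0$ and $\gamma>\gamma_s$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\mathcal Q_s}P\big\{L(\tilde F,\edf^*)>n^{-\gamma}\big\}\ge\frac12,
\]
where the infimum is over all estimators whose values are distribution functions.
\end{theorem}

Since $L(\edf^*,F)=O_p(n^{-1/2})$ uniformly on $\mathcal Q_s$, it follows that no estimator of $F$ is uniformly root-$n$ consistent when $s<m$.

The proof hides the sign of a small ripple in $f$ behind a random regression function. We compare the two mixture likelihoods by Barvinok's (2016) method, which expands the logarithm of a polynomial that has no zeros in a large disc. The next lemma is a standard cluster expansion criterion, of the type in Koteck\'y and Preiss (1986).

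\begin{lemma}\label{Lzero}
Let complex random variables $W_Q$ be indexed by the vertices of a finite graph whose closed neighborhoods have at most $K$ elements. Suppose the families indexed by any two disjoint, non-adjacent sets are independent, and $|W_Q-1|\le(3K^22^K)^{-1}$. Then $E\prod_QW_Q\ne0$.
\end{lemma}

\begin{proof}
Put $Z(\mathcal S)=E\prod_{Q\in\mathcal S}W_Q$. We show by induction on $|\mathcal S|$ that $|Z(\mathcal S\cup\{Q\})|\ge|Z(\mathcal S)|/2$ for $Q\notin\mathcal S$. Write each factor as $1+(W-1)$, expand, and group the terms by the connected component $\Gamma$ that contains $Q$. With $N(\Gamma)$ its closed neighborhood,
\[
Z(\mathcal S\cup\{Q\})-Z(\mathcal S)=\sum_\Gamma E\Big[\prod_{Q'\in\Gamma}(W_{Q'}-1)\Big]Z\big(\mathcal S\setminus N(\Gamma)\big).
\]
There are at most $K^{2l}$ such sets $\Gamma$ of size $l$. For each of them the induction hypothesis bounds the last factor by $2^{Kl}|Z(\mathcal S)|$. So the sum has modulus at most $\sum_{l\ge1}3^{-l}|Z(\mathcal S)|=|Z(\mathcal S)|/2$.
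\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlow}]
{\em The two hypotheses.} Fix a small $\nu>0$. Choose $h$ with $1/h$ an integer such that, with $w=h^s$ and $k=nh^m$, we have $kw^2\asymp n^{-\nu}$. Then $w\asymp n^{-(1+\nu)s/(2s+m)}$. Put $\rho=w^{1/2}$ and $\omega=n^\nu/w$. For $\nu$ small enough and $n$ large, $kw\ge n^\nu$, $\rho\le n^{-\nu}$ and
\begin{equation}\label{signal}
n^{-\gamma}+\tau\omega^{-1/2}+\rho n^{-1/2}=o(\rho/\omega).
\end{equation}

Divide $[0,1]^m$ into cells of side $h$. Take a smooth $\psi\ge0$, supported in $(-1,1)^m$, whose integer translates sum to one, and put $\psi_p(x)=\psi(x/h-p)$. Let
\[
r_\xi=c_0w\sum_p\xi_p\psi_p,
\]
where the $\xi_p$ are independent with a smooth density $q$ supported in $[-1,1]$. For a small constant $c_0\le1$ we have $\|r_\xi\|_s\le1$. On a cell, $r_\xi$ involves only the $2^m$ coefficients at its corners.

Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Define
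\[
b(u)=\rho\,\omega^{-3}\frac{d^3}{du^3}\{\chi(u/w)\cos\omega u\}=\rho\operatorname{Re}\{\exp(\mathrm i\omega u)\chi_n(u/w)\}.
\]
Here $\chi_n=(\mathrm i+n^{-\nu}\partial)^3\chi$ has derivatives of each order bounded uniformly in $n$. The function $b$ is orthogonal to $1$, $u$ and $u^2$, so $f_\pm=f_0\pm b$ are admissible densities for large $n$. Let $\bar P_\pm$ be the law of the sample with error density $f_\pm$ and random regression function $r_\xi$.

{\em An accurate estimator would separate them.} Put $\mathcal TH=H(1/\omega)-2H(0)+H(-1/\omega)$. Since $b(u)=\rho\sin\omega u$ for $|u|\le w/2$, we have $\mathcal TF_\pm=\pm2(1-\cos1)\rho/\omega$. On $[-2/\omega,2/\omega]$, the function $F_\pm$ is an affine function plus a function with Lipschitz constant $O(\rho)$. On the same interval $\edf-F_\pm$ oscillates by $O_p(\tau\omega^{-1/2})$, by \eqref{Omega}. Also $\bar e$ and $\varsigma-1$ are $O_p(n^{-1/2})=o_p(1/\omega)$. Hence, on the event $L(\tilde F,\edf^*)\le n^{-\gamma}$,
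\[
\mathcal T\tilde F=\mathcal TF_\pm+O_p\big(n^{-\gamma}+\tau\omega^{-1/2}+\rho n^{-1/2}\big).
\]
By \eqref{signal}, the sign of $\mathcal T\tilde F$ then identifies the hypothesis. It is therefore enough to prove that $d\bar P_-/d\bar P_+\to1$ in $\bar P_+$-probability.

{\em The likelihood has no zeros.} Write $r_j=r_\xi(X_j)$ and $\beta_j=(b/f_0)(Y_j-r_j)$. For a cell $Q$ and complex $z$ put
\[
\Lambda_Q=\sum_{X_j\in Q}(Y_jr_j-r_j^2/2),\qquad W_Q=\exp(\Lambda_Q)\prod_{X_j\in Q}(1+z\beta_j),\qquad Z(z)=E_\xi\prod_QW_Q,
\]
where $E_\xi$ integrates over $\xi$ with the data fixed. Then $d\bar P_-/d\bar P_+=Z(-1)/Z(1)$. We claim that, with $\bar P_+$-probability tending to one,
\begin{equation}\label{good}
\max_Q\sup_\xi\Big\{|\Lambda_Q|+\Big|\sum_{X_j\in Q}\beta_j\Big|+\sum_{X_j\in Q}\beta_j^2\Big\}\le Cn^{-\nu/2}\log n.
\end{equation}
To see this, condition on the coefficients that generated the data. Bernstein's inequality shows that, with probability tending to one, every cell contains at most $2k$ points, at most $Ckw$ of them have $|Y_j|\le2w$, and $|\sum_{X_j\in Q}Y_j\psi_p(X_j)|\le k^{1/2}\log n$ for all $p$. This bounds the first and third terms. For $|u|\le w$ and $|y|\le2w$ we have $f_0(u+y)/f_0(u)=1+O(w^2)$. Since $\int b=0$, the middle sum has mean $O(k\rho w^3+k\rho^2w)=O(n^{-\nu})$ for fixed $\xi$. Its variance is $O(n^{-\nu})$ and its summands are $O(\rho)$. It depends on $2^m$ coordinates of $\xi$, with a Lipschitz constant polynomial in $n$. Bernstein's inequality on a grid of polynomial size now gives \eqref{good}.

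Assume \eqref{good} from here on. Then $W_Q\to1$ uniformly in $Q$, $\xi$ and $|z|\le n^{\nu/6}$. By Lemma \ref{Lzero}, with two cells adjacent when they share a corner, $Z$ has no zero in this disc. It is a polynomial of degree at most $n$, and factoring it gives
\[
\log\frac{Z(z)}{Z(0)}=\sum_{l\ge1}c_lz^l,\qquad |c_l|\le n^{1-\nu l/6}.
\]
Thus $\log\{Z(1)/Z(-1)\}=2\sum_{l\text{ odd}}c_l$, and the terms with $l>12/\nu$ contribute $O(1/n)$.

{\em The low odd terms are negligible.} Write $Z(z)/Z(0)=1+\sum_la_lz^l$. Then
\[
a_l=\sum_{|T|=l}E^*\prod_{j\in T}\beta_j,
\]
where $E^*$ refers to the prior tilted by $\exp(\sum_Q\Lambda_Q)$. In particular $|a_l|\le n^l$. For odd $l$, the coefficient $c_l$ is a fixed polynomial in $a_1,\dots,a_l$ in which every monomial has a factor of odd index. So it suffices to show, for fixed odd $l$ and uniformly in $T$, that $E^*\prod_{j\in T}\beta_j$ decays faster than every power of $n$.

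Expanding the real parts writes the product as $2^l$ terms. Each is an amplitude, with bounded derivatives of each order in $\xi$, times
\[
\exp\Big(-\mathrm ic_0n^\nu\sum_p\xi_p\theta_p\Big),\qquad\theta_p=\sum_{j\in T}\pm\psi_p(X_j).
\]
The $\psi_p$ sum to one, so $\sum_p\theta_p$ is an odd integer. At most $l2^m$ of the $\theta_p$ are non-zero, so $|\theta_p|\ge1/(l2^m)$ for some $p$. Fix the other coordinates of $\xi$. As a function of $\xi_p$, the sum $\sum_Q\Lambda_Q$ is quadratic, and by \eqref{good} its oscillation on $[-1,1]$ is bounded. The conditional density of $\xi_p$ under $E^*$ is therefore compactly supported, with bounded derivatives of each order. Integrating by parts $B$ times in $\xi_p$ bounds the term by $C_Bn^{-\nu B}$, and $B$ is arbitrary.
\end{proof}

The proof of Theorem \ref{Tfull} follows features of $F$ continuously from one part of the cube to another. The next result shows that this is essential: if the complete cases leave gaps, no amount of smoothness restores the root-$n$ rate.

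\begin{proposition}\label{Pgap}
Let $s>0$ and $\gamma>s/(2s+m)$. Consider MAR models with $X$ uniform, $\|r\|_s\le1$, constant $\sigma\in[1/2,2]$, and errors satisfying Assumption \ref{AF} with $Ee^4\le4$ and a density bounded by one. Require of $\pi$ only that $E\delta\ge2^{-m}$. Over this class,
\[
\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup P\big\{L(\tilde F,F)>n^{-\gamma}\big\}\ge\frac12.
\]
\end{proposition}

\begin{proof}
Keep $h$, $w$, $k$, $\omega$ and $q$, with $\nu$ so small that $n^{-\gamma}=o(1/\omega)$. Let $\pi$ equal one on the concentric cube of side $h/2$ in each cell, and zero elsewhere. Using a smooth bump inside the cell $Q$, let $r$ equal $c_0w\xi_Q$ on that inner cube.

Let $Y-r(X)$ have density $c_\pm f_0(u)(1\pm\cos\omega u)$, and let $\sigma$ be its standard deviation. Both $c_\pm$ and $\sigma$ are $1+O(\omega^2e^{-\omega^2/2})$. The two error distribution functions have bounded densities and differ at $1/\omega$ by an amount of order $1/\omega$. Hence $L(F_+,F_-)\ge c/\omega$.

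Under the plus sign, restrict $c_0w\xi_Q$ to the multiples of the period of $\cos\omega u$. Under the minus sign, shift this lattice by half a period. In both cases draw the $\xi_Q$ independently, with weights proportional to $q$. Then $1\pm\cos\omega(Y_j-r(X_j))=1+\cos\omega Y_j$ for every complete case. Apart from common factors and powers of $c_\pm$, the likelihood of a cell is thus $\sum_\xi q(\xi)\exp\{\Lambda_Q(\xi)\}/\sum_\xi q(\xi)$. Here $\Lambda_Q$ is formed from the complete cases, and $\xi$ runs over a lattice with mesh of order $n^{-\nu}$.

As in \eqref{good}, all the quadratics $\Lambda_Q$ are bounded on $[-1,1]$ with probability tending to one. By Poisson summation, each ratio then equals the corresponding ratio of integrals up to an error smaller than every power of $n$. The integrals do not depend on the sign, so the likelihood ratio tends to one in probability.
\end{proof}

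\section{Appendix}\label{Appendix}

Here we prove Theorem \ref{Tfull}. The constants $C,c>0$ depend only on $s$, $m$ and $M$, and the exponent $A\ge0$ only on $s$ and $m$. They may change from line to line. Inequalities are asserted for $n\ge n_0(s,m,M)$. Put
\[
\ell=\log n,\qquad\epsilon=\ell\,\tau^{2s/(2s+m)},\qquad\kappa=\tfrac12(1-m/s)\in(0,\tfrac12).
\]
Then $\tau\le\epsilon^{1+m/(2s)}$, and so $\tau\epsilon^\kappa\le\epsilon^{3/2}$.

Write $\osc_Q\varphi=\sup_Q\varphi-\inf_Q\varphi$, omitting $Q$ when it is $[0,1]^m$. Let $T_Q\varphi$ be the Taylor polynomial of degree $d$ at the center of $Q$. If $Q$ has side $h$ and a subcube $Q'$ has side $h'$, then
\begin{equation}\label{taylor}
\sup_Q|\varphi-T_Q\varphi|\le C\|\varphi\|_sh^s,\qquad\osc_{Q'}\varphi\le C\frac{h'}h\osc_Q\varphi+C\|\varphi\|_sh^s.
\end{equation}
The second bound follows from the first and the equivalence of norms on polynomials modulo constants. We also use that products, and quotients with denominators bounded away from zero, preserve bounds on H\"older norms.

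Call two quadruples $(g_i,r_i,\sigma_i,F_i)\in\PP(s,M)$, $i=1,2$, {\em close} if their laws satisfy $|\sqrt{P_1(B)}-\sqrt{P_2(B)}|\le2\tau$ for all bands. On $\Omega_n$ the truth is close to every compatible fit. If $Q$ has side $h$, then $Q\times\R$ is a band of probability at least $h^m/M$. So, for every band $B$ over $Q$, closeness gives
\begin{equation}\label{cond}
\big|\sqrt{P_1(B|X\in Q)}-\sqrt{P_2(B|X\in Q)}\big|\le C\tau h^{-m/2}.
\end{equation}
The next two lemmas are deterministic. The first says that close quadruples have nearly the same curves, up to one affine change of the error.

\begin{lemma}\label{Lrough}
Let two quadruples be close, with $F_1$ being $M$-spread. Then $\alpha=(r_2-r_1)/\sigma_1$ and $\beta=\sigma_2/\sigma_1$ satisfy $\osc\alpha+\osc\beta\le C\tau^{2s/(2s+m)}$.
\end{lemma}

\begin{proof}
Let $a=\osc\alpha+\osc\beta$. We have $a\le C$ and may assume $a>0$. Let $\vartheta>0$ be a small constant, fixed below. By \eqref{taylor} there is a dyadic partition into cubes $Q$, with side of order $\vartheta(\vartheta a)^{1/s}$, on which $\alpha$ and $\beta$ oscillate by at most $C\vartheta a$. On these cubes $r_2$ and $\sigma_2$ are within $C\vartheta a$ of their Taylor polynomials. Here $C$ does not depend on $\vartheta$.

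Put $\Lambda_x(z)=\alpha(x)+\beta(x)z$. For $x\in Q$, consider the band over $Q$ lying below $T_Qr_2+zT_Q\sigma_2$. Under $P_2$, its conditional probability lies between the two values $F_2(z\pm C\vartheta a\br z)$. Under $P_1$ it lies between the two values $F_1(\Lambda_x(z)\pm C\vartheta a\br z)$. By \eqref{cond}, these probabilities differ by at most $\Delta=C_\vartheta\tau a^{-m/(2s)}$. Apply this at $(x,z)$ and at $(x',z+3C\vartheta a\br z)$, and use the monotonicity of $F_2$. With a larger $C$, we obtain for all $x$, $x'$ and $z$
\begin{equation}\label{rough}
F_1\big(\Lambda_x(z)-C\vartheta a\br z\big)\le F_1\big(\Lambda_{x'}(z)+C\vartheta a\br z\big)+2\Delta.
\end{equation}

Choose $x,x'$ with $|\alpha(x)-\alpha(x')|+|\beta(x)-\beta(x')|\ge a/2$. In terms of $u=\Lambda_x(z)$, the difference $\Lambda_{x'}(z)-\Lambda_x(z)$ is an affine function $k(u)$ whose coefficient vector has norm at least $ca$. For a small constant $c_1$, the set $\{|u|\le2M:|k(u)|<3c_1a\}$ is thus an interval of length below $1/(2M)$. We also require $3c_1a\le1/(4M)$. One of the two intervals in the definition of $M$-spread, say $V$, then has a $1/(4M)$-neighborhood $V'$ on which $|k|\ge3c_1a$, with constant sign.

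Fix $\vartheta$ so that $C\vartheta\br z\le c_1$ whenever $|u|\le2M$. If $k$ is negative on $V'$, then \eqref{rough} gives $F_1((u-2c_1a,u-c_1a])\le2\Delta$ for $u\in V'$. If $k$ is positive, exchanging $x$ and $x'$ gives $F_1((u+c_1a,u+2c_1a])\le2\Delta$. In either case $C/a$ such intervals cover $V$. Hence $1/M\le C\Delta/a$, which is the assertion.
\end{proof}

The second lemma is the main step. It assumes nothing about $F_1$ or $F_2$.

\begin{lemma}\label{Llinear}
There is an exponent $A$ such that the following holds with $b=\epsilon^{3/2}\ell^A$. Let two quadruples be close, put $D=(r_2-r_1)/\sigma_1$, and suppose
\[
\int Dg_1=0,\qquad|D|\le\epsilon,\qquad|\sigma_2/\sigma_1-1|\le\epsilon,\qquad a:=\osc D\ge b.
\]
Then there is a number $\lambda\ge0$ such that
\[
\big|F_1(I)-\lambda|I|\big|\le(1+\lambda)b\qquad\text{for all intervals }I\subset[-5a,5a].
\]
\end{lemma}

\begin{proof}
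The range of $D$ is an interval of length $a\le2\epsilon$ containing zero. Put
\[
\eta=\tau^{2s/(s+m)},\qquad\vartheta=\ell^{-5/\kappa},\qquad J=\lceil\ell^2\rceil.
\]
Then $\eta=\tau\eta^\kappa\le\epsilon^{3/2}\le a$, and $\epsilon^2/\eta$ tends to zero like a power of $n$. Smooth the two error laws and remove a common linear part:
\[
H_i(I)=\frac1\eta\int_0^\eta F_i(I+y)\,dy,\qquad\lambda=\frac{H_1([-a/2,a/2])}a,\qquad\tH_i(I)=H_i(I)-\lambda|I|.
\]
For $0\le j\le J$ let $U_j=[-10(j+1)a,10(j+1)a]$ and
\[
S_j=\sup\big\{|\tH_i(I)|/|I|^\kappa:\ i=1,2,\ I\subset U_j\text{ an interval of positive length}\big\}.
\]
Each $H_i$ has a density bounded by $1/\eta$, and $|U_J|\le1$. So $S_J\le1/\eta\le n$. We will prove
\begin{equation}\label{rec}
S_j\le(1-c)S_{j+1}+(1+\lambda)\tau\ell^A,\qquad 0\le j<J.
\end{equation}
Iterating gives $S_0\le(1+\lambda)\tau\ell^A$. Now $F_1(I)$ lies between the $H_1$-masses of $I$ shortened and lengthened by $\eta$ at both ends. For $I\subset[-5a,5a]$ this yields $|F_1(I)-\lambda|I||\le2\lambda\eta+S_0(12a)^\kappa\le(1+\lambda)\epsilon^{3/2}\ell^A$, as required.

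To prove \eqref{rec}, fix $j$ and write
\[
S=S_{j+1},\qquad U'=U_j+[-3a,3a],\qquad\Xi=\ell^{-5}S+(1+\lambda)\tau\ell^A.
\]
All intervals below lie in $U_{j+1}$. There, shifting an interval by $y$ changes $\tH_i$ by at most $2S|y|^\kappa$. Moving each endpoint by at most $\zeta$ changes $H_i$ by at most $2(\lambda\zeta+S\zeta^\kappa)$.

\smallskip
{\em A local comparison.} Let $I\subset U'$ have length $v\in[\eta/36,|U_j|]$. Let $Q$ be a dyadic cube with side $h$ between $\vartheta(\vartheta v)^{1/s}/4$ and $(\vartheta v)^{1/s}$. Put $D_1=-D$, $D_2=D$ and $i'=3-i$, and let $G_{i,Q}$ be the law of $X$ given $X\in Q$ under $P_i$. We claim that, for $i=1,2$,
\begin{equation}\label{compare}
\Big|\tH_i(I)-\int\tH_{i'}\big(I+D_i(x)\big)\,G_{i',Q}(dx)\Big|\le C\,\Xi\,v^\kappa.
\end{equation}

For $y\in[0,\eta]$ let $B_y$ be the band over $Q$ whose section at $x$ is $T_Qr_i(x)+T_Q\sigma_i(x)(I+y)$, with $I$ taken half-open. For $l=1,2$ let $\mu_l$ be the average of $P_l(B_y|X\in Q)$ over $y$. In the error coordinate of the $l$-th quadruple, the section is
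\[
\theta_l(x)+\frac{T_Q\sigma_i(x)}{\sigma_l(x)}(I+y),\qquad\theta_l=\frac{T_Qr_i-r_l}{\sigma_l}.
\]
Since $h^s\le\vartheta v\le\epsilon$, the ratio is $1+O(\epsilon)$, and the points of $I+y$ are $O(J\epsilon)$. So the endpoints of the section are within $\zeta=CJ\epsilon^2\le\vartheta\eta/36$ of those of $I+y+\theta_l(x)$. By monotonicity,
\[
\Big|\mu_l-\int H_l\big(I+\theta_l(x)\big)\,G_{l,Q}(dx)\Big|\le2(\lambda\zeta+S\zeta^\kappa).
\]
In particular $\mu_l\le3(\lambda v+Sv^\kappa)$. Next, $\theta_i=O(h^s)$ and $\theta_{i'}=D_i+O(h^s+\epsilon^2)$, and both errors are $O(\vartheta v)$. We have $\vartheta^\kappa=\ell^{-5}$ and $\zeta\le\eta\le C\tau v^\kappa$. Thus $\mu_i-\lambda v$ and $\mu_{i'}-\lambda v$ are within $C\Xi v^\kappa$ of the two terms in \eqref{compare}.

It remains to compare $\mu_1$ and $\mu_2$. By \eqref{cond} and Minkowski's inequality, $|\sqrt{\mu_1}-\sqrt{\mu_2}|\le\Delta:=\tau\ell^Av^{\kappa-1/2}$. Hence
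\[
|\mu_1-\mu_2|\le C\Delta\big(\sqrt{\lambda v}+\sqrt{Sv^\kappa}\big)\le C\big\{(1+\lambda)\Delta\sqrt v+\ell^{-5}Sv^\kappa+\ell^5\Delta^2\big\}.
\]
Since $\tau v^{\kappa-1}\le36$, this is at most $C\Xi v^\kappa$ when the exponent in $\Xi$ is large enough. This proves \eqref{compare}.

\smallskip
Now let $I\subset U_j$ have length $v$. Let $h_v$ be the largest dyadic side not exceeding $(\vartheta v)^{1/s}$, and let $K\ge1$ be a constant, chosen in Case 2. We bound $|\tH_i(I)|$ in three cases.

\smallskip
{\em Case 1: $v<\eta/36$.} By Fubini's theorem and positivity,
\[
0\le H_i(I)\le\frac v\eta F_i(I+[0,\eta])\le\frac v\eta H_i(I+[-\eta,\eta])\le3\lambda v+3Sv^\kappa(v/\eta)^{1-\kappa}.
\]
As $\kappa<1/2$ and $v^{1-\kappa}\le\tau$, we get $|\tH_i(I)|\le(S/2+3\lambda\tau)v^\kappa$.

\smallskip
{\em Case 2: $v\ge\eta/36$, and $\osc_QD>Kv$ for some dyadic cube $Q$ of side $h_v$.} The polynomial $p=T_QD_i$ is within $C\vartheta v$ of $D_i$. So $\osc_Qp\ge Kv/2$, and \eqref{compare} holds with $p$ in place of $D_i$.

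Rescale $Q$ to the unit cube, and let $\Gamma$ be the largest supremum norm of a first partial derivative of $p$. Then $\Gamma\ge Kv/(2m)$, and the second derivatives are $O(\Gamma)$ by equivalence of norms. Hence one partial derivative has modulus in $[\Gamma/2,\Gamma]$ on a subcube of side $c_2=c_2(s,m)$. On each segment crossing that subcube in the corresponding direction, $p$ is monotone. It carries length measure to a measure with density at least $1/\Gamma$ on an interval of length $z=c_2\Gamma/2$. Now $G_{i',Q}$ dominates $M^{-2}$ times the uniform law. Therefore the law of $p(X)$ under $G_{i',Q}$ dominates $c_3=c_2^m/(2M^2)$ times a mixture of uniform laws on intervals of length $z$.

Take $K=16m/c_2$, so that $z\ge4v$. For each of these uniform laws, Fubini's theorem gives
\[
\Big|\frac1z\int_{y_0}^{y_0+z}\tH_{i'}(I+y)\,dy\Big|=\Big|\frac1z\int_I\tH_{i'}\big([u+y_0,u+y_0+z]\big)\,du\Big|\le\frac vzSz^\kappa\le\frac12Sv^\kappa.
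\]
On the rest of the law of $p(X)$ we use the bound $Sv^\kappa$. Thus $|\tH_i(I)|\le\{(1-c_3/2)S+C\Xi\}v^\kappa$.

\smallskip
{\em Case 3: $v\ge\eta/36$, and $\osc_QD\le Kv$ for all dyadic cubes of side $h_v$.} By \eqref{taylor}, $D$ oscillates by at most $C\vartheta v$ on dyadic cubes with side in $(\vartheta h_v/2,\vartheta h_v]$. For $u$ in the range of $D$, apply \eqref{compare} on such a cube containing a point where $D=u$. For every interval $I'\subset U'$ of length $v$, this gives
\begin{equation}\label{flat}
\big|\tH_2(I')-\tH_1(I'+u)\big|\le C\Xi v^\kappa.
\end{equation}
The range of $D$ contains $[0,a/2]$ or $[-a/2,0]$. So $\tH_1$ changes by at most $C\Xi v^\kappa$ when an interval of length $v$ is shifted within $U'$ by at most $a/2$. Consequently its values on any two intervals of length $v$ in $U'$ differ by at most $CJ\Xi v^\kappa$.

The length $a$ always falls under Case 3, and $\tH_1([-a/2,a/2])=0$. Hence $|\tH_1|\le CJ\Xi a^\kappa$ on all intervals of length $a$ in $U'$. By Fubini's theorem,
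\[
\frac1a\int_{-a/2}^{a/2}\tH_1\big([y-\tfrac v2,y+\tfrac v2]\big)\,dy=\frac1a\int_{-v/2}^{v/2}\tH_1\big([y-\tfrac a2,y+\tfrac a2]\big)\,dy.
\]
The right-hand side is at most $CJ\Xi va^{\kappa-1}\le CJ^2\Xi v^\kappa$ in modulus, because $v\le CJa$. The left-hand side is within $CJ\Xi v^\kappa$ of $\tH_1(I)$. Together with \eqref{flat} for $u=0$, this gives $|\tH_i(I)|\le CJ^2\Xi v^\kappa$ for $i=1,2$.

\smallskip
Since $J^2\ell^{-5}\to0$, the three cases prove \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tfull}]
We work on $\Omega_n$, with the truth as the first quadruple and a compatible fit as the second.

{\em Normalization.} With $\alpha$ and $\beta$ from Lemma \ref{Lrough}, put $\bar\alpha=\int\alpha g_1$ and $\bar\beta=\int\beta g_1$. Replace $r_2$ by $r_2-\bar\alpha\sigma_2/\bar\beta$ and $\sigma_2$ by $\sigma_2/\bar\beta$, and transform $F_2$ so that $P_2$ is unchanged. The residuals become $\tilde e_j=\bar\alpha+\bar\beta\hat e_j$, and $\hedf$ is unaffected. Keeping the same letters for the new functions, Lemma \ref{Lrough} gives
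\begin{equation}\label{norm}
\int\alpha g_1=\int(\beta-1)g_1=0,\qquad|\alpha|\le\epsilon,\qquad|\beta-1|\le\epsilon,\qquad e_j=\alpha(X_j)+\beta(X_j)\tilde e_j.
\end{equation}
We will show that the empirical distribution function of the $\tilde e_j$ and $\edf$ satisfy \eqref{sandwich} with $w=\ell^2b$, where $b$ is from Lemma \ref{Llinear}. As $w$ is $n^{-\gamma_s}$ times a power of $\log n$, this proves (i).

Fix $t$. Replace $Y$ by $Y/\br t$, each $r_i$ by $(r_i+t\sigma_i)/\br t$, and the errors by $(e-t)/\br t$, keeping the $\sigma_i$. The classes of bands and intervals are invariant under this change, and both quadruples lie in $\PP(s,C)$ with $C$ independent of $t$. The function $D$ of Lemma \ref{Llinear} becomes $\{\alpha+(\beta-1)t\}/\br t$, which has mean zero and is bounded by $\epsilon$. In the new variables we must prove
\begin{equation}\label{goal}
\edf(-w)-w\le\frac1n\sum_{j=1}^n\1[e_j\le D(X_j)]\le\edf(w)+w.
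\end{equation}
If $a=\osc D\le w$, this holds because $|D|\le a$. So assume $a>w$, and take $\lambda$ from Lemma \ref{Llinear}. Let $\Pi=\1[y\le r_2(x)]-\1[y\le r_1(x)]$, so that the middle term of \eqref{goal} is $\edf(0)+P_n\Pi$.

{\em The mean.} By Lemma \ref{Llinear} and $\int Dg_1=0$,
\[
|P_1\Pi|=\Big|\int\{F_1(D(x))-F_1(0)-\lambda D(x)\}g_1(x)\,dx\Big|\le(1+\lambda)b.
\]

{\em The fluctuation.} Let $r_{i,k}$ equal $T_Qr_i$ on each dyadic cube $Q$ of side $2^{-k}$. By \eqref{taylor}, $|r_{i,k}-r_i|\le v_k\inf\sigma_1$, where $v_k=C2^{-ks}$. Let $k_0$ and $k_1$ be the first levels with $v_k\le a$ and $v_k\le b$, respectively. Then $v_{k_0}\asymp a$, $v_{k_1}\asymp b$ and $k_1\le C\ell$.

Let $k_0\le k\le k_1$. Suppose $q$ and $q'$ are piecewise polynomials of degree $d$ at level $k$, both within $3a\sigma_1$ of $r_1$, with $|q-q'|\le Cv_k$. The set $B=\{q(x)<y\le q'(x)\}$ is a union of $2^{km}$ disjoint bands. Lemma \ref{Llinear} gives $P_1(B)\le C(1+\lambda)v_k$. On $\Omega_n$ every band $B'$ has $|P_n(B')-P_1(B')|\le2\tau\sqrt{P_1(B')}+\tau^2$. The Cauchy--Schwarz inequality therefore yields
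\begin{equation}\label{link}
|P_n(B)-P_1(B)|\le C\sqrt{1+\lambda}\,\tau v_k^\kappa+C(\tau v_k^\kappa)^2/v_k\le C(1+\lambda)b,
\end{equation}
where we used $\tau v_k^\kappa\le C\epsilon^{3/2}\le Cb$ and $v_k\ge cb$.

Apply \eqref{link}, in both orders, to each pair of neighbors in the chain
\[
r_{1,k_1},\ \dots,\ r_{1,k_0},\ r_{2,k_0},\ \dots,\ r_{2,k_1}.
\]
At its two ends, $\1[y\le r_i]$ and $\1[y\le r_{i,k_1}]$ differ only between the curves $r_{i,k_1}\pm v_{k_1}\inf\sigma_1$. That region has $P_1$-measure at most $C(1+\lambda)b$, and by \eqref{link} the same bound holds for its $P_n$-measure. Summing these $O(\ell)$ terms and adding the mean gives
\[
|P_n\Pi|\le C\ell(1+\lambda)b.
\]
On the other hand, $\edf(I)\ge F_1(I)/2-\tau^2$ on $\Omega_n$. By Lemma \ref{Llinear},
\[
\edf(w)-\edf(0)+w\ge\tfrac12\lambda w-\tfrac12(1+\lambda)b-\tau^2+w\ge\tfrac13(1+\lambda)w,
\]
and the same bound holds for $\edf(0)-\edf(-w)+w$. Since $w=\ell^2b$, this exceeds $|P_n\Pi|$, whatever the value of $\lambda$. This proves \eqref{goal} for every $t$, and hence (i).

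{\em Standardization.} For (ii) we return to the original variables. By \eqref{norm}, with $\alpha$ and $\beta$ evaluated at $X_j$,
\[
\tilde e_j=e_j-\alpha-(\beta-1)e_j+O(\epsilon^2\br{e_j}),\qquad\tilde e_j^2=e_j^2-2\alpha e_j-2(\beta-1)e_j^2+O(\epsilon^2\br{e_j}^2).
\]
Both $\alpha$ and $\beta-1$ belong to the class $\Phi$ of functions $\varphi$ with $\|\varphi\|_s\le C$, $|\varphi|\le\epsilon$ and $\int\varphi g_1=0$. For $\varphi\in\Phi$ and $l=0,1,2$, the variable $\varphi(X)e^l$ has mean zero.

Choose $k_*$ with $2^{-k_*s}\asymp\epsilon$. Telescoping the piecewise Taylor approximations writes $\varphi=\sum_{k\ge k_*}\varphi_k$, where $\varphi_k$ is a piecewise polynomial at level $k$ bounded by $C2^{-ks}$. On each cube, $\varphi_k$ is a combination of rescaled monomials $u_Q$ with coefficients $O(2^{-ks})$. Since $Ee^4\le M$, we have $E|(P_n-P_1)(u_Qe^l)|\le C2^{-km/2}n^{-1/2}$. Hence
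\[
E\sup_{\varphi\in\Phi}\Big|\frac1n\sum_{j=1}^n\varphi(X_j)e_j^l\Big|\le Cn^{-1/2}\sum_{k\ge k_*}2^{-k(s-m/2)}\le Cn^{-1/2}\epsilon^{1-m/(2s)}\le C\epsilon^2.
\]
So the sample mean and standard deviation of the $\tilde e_j$ differ from $\bar e$ and $\varsigma$ by $O_p(\epsilon^2)=o_p(w)$, uniformly in the truth and the fit. Also $\bar e\to0$ and $\varsigma\to1$ in probability, uniformly in the truth. The inequalities \eqref{sandwich} proved for (i) therefore pass to $\hedf$ and $\edf^*$, with $w$ replaced by $Cw$. Increasing the exponent in $R_n$ gives (ii).
\end{proof}

\end{document}
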